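# Sole Finders and the Value of Artificial Bugs in Public Crowdsearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study public bug bounty programs with free entry, independent bugs and a hard prize budget, in which agents choose among search methods that the designer does not know. We consider paying only for bugs with a single finder and scaling the payments to the budget. Every equilibrium of this program is within $\bar w+3D$ of the first best for an uncoordinated crowd, where $\bar w$ is the largest value of one bug and $D$ is the largest expected yield of one search. Artificial bugs can therefore add at most this much, however large the system. If the designer knows the probabilities and values of the organic bugs and can insert $K$ replicas of them, the term $\bar w$ falls to at most $1/K$ of the total value at stake. For a designer who maximizes the value found, we determine the exact minimax regret with $K$ replicas as $D\to0$ and give a program that attains it.

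## 1 Introduction

How close can a bug bounty program come to the best use of its budget, and how much of the gap can artificial bugs close? Gersbach, Pitsuwan and Blieske (2024), henceforth GPB, proposed inserting such bugs to motivate the search for organic ones. Building on Gersbach, Mamageishvili and Pitsuwan (2023), they show that one artificial bug suffices and that participation is highest when it is trivial to find. Their agents can search in only one way, their designer knows its complexities and cost distribution, and each bug has a fixed prize. In practice, researchers choose their targets and tools, and the designer knows little about their options. A trivial bug may then reward a trivial search.

Several ideas that we use are known. Sharing a prize among all finders misdirects effort (Kleinberg and Oren, 2011). Collet and Korman (2018) show that rewarding only sole finders gives optimal symmetric coverage when a fixed number of identical players each visit one site; see also Nakajima (2026). Pro rata division can discover a price (Kelly, 1997), and audit contests already divide fixed pools by severity points. Sole finds measure the rate of new discoveries (Good, 1953), and coverage is concave in Poisson intensities (see Dughmi, Roughgarden and Yan, 2011). Planted errors also serve as incentives in Teutsch and Reitwießner (2019) and Yin, Su and Li (2026).

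The closest result with a hard budget and unknown costs is by Anagnostides et al. (2026). They pay marginal contributions divided by total value and guarantee about half of the optimum in large markets. No deterministic cost-oblivious rule does better in their model, which has a fixed population, observable actions and general submodular values. Our model has hidden actions and noisy outcomes, but free entry. We show that the loss then becomes additive and independent of the size of the system.

We extend GPB's public program to arbitrary finite sets of search methods, keeping their independence assumptions. Our benchmark is a planner who knows and controls the methods of an uncoordinated crowd. We obtain three main results.

1. A rule that needs no prior information and no artificial bugs loses at most the value of one bug plus the yield of three searches, in every equilibrium (Theorem 1). This also bounds what any use of artificial bugs can add.
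2. Fixed prizes chosen without knowing the cost of search can lose more than 30% of the total value at stake. This remains true with any number of *replicas*, that is, artificial bugs that are exactly as hard to find as organic bugs of the same type (Theorem 2).
3. Under the new rule, replicas recover the last bug at an explicit rate (Theorem 3). For a designer who maximizes the value found, the resulting guarantee is exactly optimal among all programs with $K$ replicas in the limit of small searches (Theorem 4).

Section 2 presents the model. Sections 3 and 4 treat programs without and with artificial bugs. Section 5 gives examples, Section 6 discusses implementation and limitations, and Section 7 concludes. The appendix contains the proofs.

## 2 The Model

As in GPB, organic bug $l\in\{1,\dots,L\}$ exists with probability $\mu^l\in(0,1]$, independently of the others, and finding it is worth $w^l>0$ to the designer. Write
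$$R=\sum_l\mu^lw^l,\qquad \bar w=\max_l w^l,\qquad \bar\mu=\sum_l\mu^l .$$
We call $R$ the *value at stake*.

A *technology* is a finite set of search methods. Method $a$ costs $c_a>0$ and finds bug $l$, if it exists, with probability $q_a^l\in[0,1]$. Given the methods used, finds are independent across bugs and agents. A method may describe a tool, a target, a skill or a level of effort. The *yield* of the technology is
$$D=\max_a\sum_l\mu^lw^lq_a^l .$$

Agents are risk-neutral, and each uses at most one method. The numbers of agents using the methods are independent Poisson variables with means $\kappa=(\kappa_a)$ (cf. Myerson, 1998). With one method, this is GPB's public program. Section 4.3 derives it from finite crowds with private costs. The expected value of the organic bugs found is
$$V(\kappa)=\sum_l\mu^lw^l\big(1-e^{-\lambda^l}\big),\qquad \lambda^l=\sum_a\kappa_aq_a^l .$$

A *program* inserts finitely many artificial bugs and specifies payments. The insertion may be random, in which case only its distribution is announced. Each artificial bug has a probability of being found under each method. It is a *replica of type $l$* if this probability is $q_a^l$ for every $a$. Payments are an anonymous function of who found which bugs. They are non-negative, and their sum never exceeds the budget $\bar v>0$. An agent who finds nothing is paid nothing, since anyone can file an empty report.

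Let $\Psi_a(\kappa)$ be the expected payment to an additional agent who uses method $a$. An *equilibrium* is a vector $\kappa\ge0$ such that
$$\Psi_a(\kappa)\le c_a\ \text{ for all }a,\quad\text{with equality if }\kappa_a>0. \tag{1}$$

Let $P(\kappa)$ be the expected total payout. The designer's payoff is
$$W(\kappa)=V(\kappa)-\tau P(\kappa),\qquad \tau\in\{0,1\}.$$
GPB's objective is $\tau=1$. The case $\tau=0$ describes a designer who has committed the budget and maximizes the value found. The *first best* is
$$W^*=\max\{V(\kappa)-\tau\,c\cdot\kappa:\ \kappa\ge0,\ c\cdot\kappa\le\bar v\}.$$
This planner knows the technology, dictates expected participation in every method, pays only costs, and meets the budget only in expectation. The crowd remains Poisson, so the planner does not assign tasks to named individuals. The *regret* of an equilibrium is $W^*-W(\kappa)$.

**Lemma 1.** *Every program has an equilibrium under every technology, and every equilibrium satisfies $W(\kappa)\le W^*$.*

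## 3 Programs without Artificial Bugs

This section introduces the payment rule and bounds its regret. We then show that conventional prizes admit no comparable bound.

### 3.1 The Sole-Finder Rule

**Definition 1.** Assign $p^l>0$ points to a bug of type $l$. An agent's *score* is the sum of the points of the bugs that this agent found and nobody else did. Let $Z$ be the sum of all scores. The *sole-finder rule* pays an agent with score $y>0$ the amount
$$\frac{\bar v\,y}{\max\{\tau\bar v,\,Z\}},$$
and pays nothing to the other agents.

In this section, $p^l=w^l$. For $\tau=1$, a sole finder then receives the full value of the bug, and all payments are reduced proportionally if they exceed the budget. For $\tau=0$, the sole finders share the whole budget. The designer only has to value the bugs that are reported. Neither the technology nor the probabilities $\mu^l$ enter the rule.

**Theorem 1.** *Use the sole-finder rule with $p^l=w^l$ and no artificial bugs. For either objective, every budget and every technology, every equilibrium satisfies*
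$$W(\kappa)\ \ge\ W^*-\bar w-3D .$$

The expected value of an entrant's sole finds is $\partial V/\partial\kappa_a$. If all points were converted into money at one deterministic rate, entry would therefore be efficient for the amount spent. The right rate depends on the unknown technology, and the rule lets the realized score $Z$ set it.

The difficulty is that $Z$ is random and correlated with the entrant's success. Being a sole finder suggests that few rivals used similar methods, which changes the number of other sole finds. Different bugs are thus paid at different effective rates. The main step of the proof shows that all these distortions together cost at most $2D$. The entrant's own effect on $Z$ costs at most $\bar w+D$.

Combining Theorem 1 with Lemma 1 bounds the efficiency gains from artificial bugs.

**Corollary 1.** *Consider any program, with any number of artificial bugs of any complexities, designed with full knowledge of the technology. None of its equilibria improves on any equilibrium of the program in Theorem 1 by more than $\bar w+3D$.*

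### 3.2 Limits of Conventional Prizes

A program has *fixed prizes* if, as in GPB, each bug carries a prize that goes to a random finder and the prizes sum to at most $\bar v$.

**Theorem 2.** *Fix a program whose artificial bugs are replicas, in any number, and fix $\varepsilon\in(0,1]$. Consider technologies with one method and $q^l=\varepsilon$ for all $l$, so that $D=\varepsilon R$ and only the cost varies.*

*(i) If the program has fixed prizes, then for some cost it has an equilibrium with regret above $0.3R$.*

*(ii) Let $\tau=1$ and $\bar v\ge R/e$. If the total payout is a non-decreasing function of the set of bugs found, then for some cost the program has an equilibrium with regret above $0.1R$.*

These losses grow in proportion to the system. Part (ii) shows that pooling the prizes is not enough if the total payout rises with the bugs found and ignores duplicates.

## 4 Programs with Artificial Bugs

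Theorem 1 is uninformative when one bug is worth as much as the whole value at stake. This happens in a well-tested system that may still contain a critical flaw, and in GPB's examples. We now suppose that the designer knows $\mu$ and $w$ and can insert $K$ replicas. The technology remains unknown.

### 4.1 Placement of Artificial Bugs

Let $h=h_K\in(0,\bar w]$ be the unique solution of
$$\sum_l\mu^l\Big(\frac{w^l}{h}-1\Big)^+=K, \tag{2}$$
and let $k^l$ be the $l$-th summand. The *water-filling program* inserts $K$ replicas. Their types are drawn secretly and independently, with probability $k^l/K$ for type $l$. It then applies the sole-finder rule, giving
$$p^l=\min\{w^l,h\}$$
points to every bug of type $l$, organic or artificial.

The expected number of bugs of type $l$ becomes $m^l=\mu^l+k^l$, and $m^lp^l=\mu^lw^l$. The program thus replaces rare large scores by frequent small ones, while each type keeps its weight in the agents' incentives. For $K=0$, it is the program of Theorem 1.

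**Theorem 3.** *For either objective, every budget and every technology, every equilibrium of the water-filling program has regret at most $h_K+3D$. Moreover, $h_K\le R/K$ for $K\ge1$.*

### 4.2 Optimality

Let $\eta\in(0,h)$ be the unique number such that
$$\sum_l m^lu^l=1,\qquad\text{where } u^l=\big(\ln(p^l/\eta)\big)^+, \tag{3}$$
and define
$$G_K=\sum_l\mu^lw^l\big(1-e^{-u^l}\big).$$
This is the value of a search with intensities $u^l$, which produces one find in expectation.

Let $\mathrm{Reg}(K,D)$ be the minimax regret. The infimum runs over all programs whose artificial bugs consist of at most $K$ replicas. The supremum runs over all technologies with yield at most $D$ and all their equilibria.

**Theorem 4.** *Let $\tau=0$, $K\ge0$ and $0<D\le R$, and put $C_K=3hR(\eta+R)/\eta^3$. Then*
$$\max\{G_K,\ (1-e^{-1})D\}\ \le\ \mathrm{Reg}(K,D)\ \le\ \min\{h_K+3D,\ G_K+C_KD\}.$$
*In particular,*
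$$\lim_{D\to0}\mathrm{Reg}(K,D)=G_K .$$
*The water-filling program achieves both upper bounds. The lower bounds hold even if the program may depend on the technology.*

**Corollary 2.** *For $K\ge1$, we have $(1-\frac1{2K})h_K\le G_K\le h_K$. If all bugs have the same value, then for every $K\ge0$,*
$$G_K=R\big(1-e^{-1/(K+\bar\mu)}\big).$$

Hence, for $\tau=0$ and $K\ge1$, the minimax regret is of order $h_K+D$, with absolute constants. With equal values, $G_0\to\bar w$ as $\bar\mu\to\infty$, so the coefficient of $\bar w$ in Theorem 1 cannot be lowered. Each further replica then strictly improves the limiting guarantee, in contrast to GPB's finding that one artificial bug is enough under fixed prizes.

Changing $\tau$ changes the regret of a given equilibrium by at most $\bar v$. For $\tau=1$, Theorem 4 therefore determines the limiting minimax regret up to $\bar v$. We do not prove a matching lower bound for $\tau=1$ and large budgets.

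The restriction to replicas reflects what the designer knows. An artificial bug that resembles no organic one has its own unknown probabilities of being found, which may be zero for the useful methods. A bug guaranteed to be $t$ times as easy as type $l$ under every method would count as $t$ replicas in the proof of the lower bound.

### 4.3 Verification

Suppose that there are $n$ agents. Each privately draws a vector of costs for the methods, independently from a common distribution. The lower end of the support of the cost of method $a$ is $c_a$. Let $\kappa^n_a$ be the expected number of agents using $a$ in a symmetric Bayes–Nash equilibrium.

**Theorem 5.** *For a fixed program, technology and cost distribution, the sequence $\kappa^n$ is bounded. Every limit point $\kappa$ satisfies (1), and along the corresponding subsequence the designer's payoff converges to $W(\kappa)$.*

Our upper bounds therefore hold for symmetric equilibria of finite crowds, up to a term that vanishes as $n\to\infty$.

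## 5 Numerical Examples

First, let $L=1000$, $\mu^l=0.1$ and $w^l=1$, so that 100 bugs are expected. Suppose that no search finds more than 0.1 bugs on average. The sole-finder rule then loses at most 1.3 under every such technology. Every fixed-prize program with replicas loses more than 30 under one of them.

The next table gives the limiting minimax regret $G_K/R$ for $\tau=0$ and equal values. Replicas matter most when organic bugs are rare.

| | $K=0$ | $K=1$ | $K=10$ | $K=100$ |
|---|---|---|---|---|
| $\bar\mu=0.1$ | 100.0% | 59.7% | 9.4% | 1.0% |
| $\bar\mu=5$ | 18.1% | 15.4% | 6.4% | 0.9% |
| $\bar\mu=100$ | 1.0% | 1.0% | 0.9% | 0.5% |

Finally, add to the first example a critical bug with probability $0.01$ and value $10{,}000$. It accounts for half of the value at stake, yet the first 99 replicas are all of its type. Ten replicas lower $G_K$ from about 100 to about 9.5.

## 6 Implementation

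An agent acting alone cannot gain by manipulating reports. Withholding a bug can only lower the agent's own score or raise somebody else's. Spreading finds over several identities changes nothing, and submitting a bug twice forfeits its points.

Reports should be sealed until the deadline, so that neither rivals nor the designer can copy them. The commitment schemes that GPB describe for artificial bugs can also serve this purpose. As in GPB, whoever inserts the artificial bugs must not claim or leak them.

Replicas need not be perfect. Suppose that their probabilities of being found are within a factor $e^{\pm\varepsilon}$ of the organic ones under every method. The proof of Theorem 3 then applies with the expected points of all bugs found in place of $V$. These two functions differ by at most $\varepsilon R/e$, because $xe^{-x}\le1/e$. The regret is thus at most $h_K+3e^{\varepsilon}D+2\varepsilon R/e$.

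The results have limits. They rely on free entry, so they do not cover a small private program, where agents earn information rents. They assume independent bugs and risk-neutral agents. They also exclude collusion: two finders of the same bug can gain if one of them withdraws.

## 7 Conclusion

In a public program, paying sole finders from a common budget comes within one bug and three searches of the first best, without any knowledge of how agents search. Replicas recover that last bug, and Theorem 4 gives the exact rate for a committed budget and small searches. Correlated bugs and small coalitions are natural subjects for further work.

## A Proofs

**Proof of Lemma 1.** A Poisson variable $N$ with mean $t$ satisfies $\mathbb E[Nf(N)]=t\,\mathbb Ef(N+1)$. Together with anonymity, this gives $P(\kappa)=\sum_a\kappa_a\Psi_a(\kappa)$. In equilibrium, therefore, $c\cdot\kappa=P(\kappa)\le\bar v$, and so $W(\kappa)\le W^*$.

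Each $\Psi_a$ is continuous, being a Poisson expectation of a bounded function. Project $\kappa+\Psi(\kappa)-c$ onto the box $\prod_a[0,1+\bar v/c_a]$. By Brouwer's theorem, this map has a fixed point in the box. No coordinate of it lies at the upper end, since that would require $\Psi_a\ge c_a$ and hence $P>\bar v$. The fixed point thus satisfies (1). ∎

### Preliminaries for the upper bounds

Fix an equilibrium $\kappa$ of the water-filling program with $K\ge0$, and put $b=\tau\bar v$.

A *site* is either a potential organic bug, or a pair consisting of one of the $K$ artificial bugs and a type $l$ with $k^l>0$. It is *occupied* if the organic bug exists, or if the artificial bug has that type. Write $i\perp j$ if sites $i$ and $j$ belong to different bugs. Occupancy is independent across bugs. All sites of one artificial bug carry $h$ points, and exactly one of them is occupied.

Site $j$ inherits $p_j$, $q_a^j$, $\lambda_j$ and $u_j$ from its type. Let $z_j=e^{-\lambda_j}$, and let $r_j$ be $p_j$ times the probability that $j$ is occupied. The $r_j$ of type $l$ sum to $m^lp^l=\mu^lw^l$. Hence
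$$V(\kappa)=\sum_jr_j(1-z_j),\qquad \mathbb EZ=\sum_jr_jz_j\lambda_j,\qquad \sum_jr_jq_a^j\le D. \tag{4}$$

Let each agent draw an independent coin for every site, which determines whether the agent *detects* that site, whether or not it is occupied. For a fixed $j$, call the agents who detect $j$ the *first crowd* and the others the *second crowd*. These are independent Poisson crowds. Let $N_j$ be the size of the first, and put
$$\lambda_{ij}=\sum_a\kappa_aq_a^iq_a^j .$$
For $i\perp j$, the number of agents who detect $i$ is Poisson with mean $\lambda_{ij}$ in the first crowd and $\lambda_i-\lambda_{ij}$ in the second. By (4),
$$\sum_{i\perp j}r_i\lambda_{ij}\le D\lambda_j. \tag{5}$$

We use three sums of points over the occupied sites $i\perp j$:

- $Z_{-j}$ counts those detected by exactly one agent;
- $X_j$ counts those detected by exactly one agent of the second crowd, ignoring the first;
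- $Y_{aj}$ counts those detected by an additional agent who uses method $a$.

Then $Z_{-j}\le Z\le p_j+Z_{-j}$ and $\mathbb EY_{aj}\le D$. Define
$$\theta_{aj}=\mathbb E\,\frac1{\max\{b,\ p_j+Y_{aj}+X_j\}} .$$

Finally, let $\chi(\rho)=1-\rho+\rho\ln\rho$ on $[0,1]$, with $\chi(0)=1$. This function is convex and decreasing, and $0\le\chi(\rho)\le1-\rho$. Maximizing $1-e^{-x}-\rho x$ over $x$ shows that
$$1-e^{-x}\le\rho x+\chi(\rho)\quad\text{for all }x\in\mathbb R. \tag{6}$$

**Lemma A.1.** *Let $\Lambda>0$ and $\Lambda\ge b$. Let $\rho_j\in[0,1]$ satisfy $\rho_j\le\Lambda\theta_{aj}$ for all $a$ and $j$. Then*
$$W^*-W(\kappa)\le\Lambda-\mathbb E\max\{b,Z\}+\sum_jr_jz_j\big[\lambda_j(1-\rho_j)+\chi(\rho_j)\big].$$

**Proof.** An entrant using $a$ scores at site $j$ exactly when $j$ is occupied, the entrant detects it, and $N_j=0$. This event has probability $(r_j/p_j)q_a^jz_j$ and is independent of $(Y_{aj},X_j)$. On this event, the total score after entry is at most $p_j+Y_{aj}+X_j$. By (1),
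$$c_a\ \ge\ \Psi_a(\kappa)\ \ge\ \bar v\sum_jr_jq_a^jz_j\theta_{aj}\ \ge\ \frac{\bar v}{\Lambda}\sum_jr_jq_a^jz_j\rho_j .$$

Let $\kappa^*$ be a first-best vector, with intensities $\lambda_j^*$ and cost $C^*\le\bar v$. Multiplying by $\kappa_a^*$ and summing over $a$ gives
$$\sum_jr_jz_j\rho_j\lambda_j^*\ \le\ \frac{\Lambda}{\bar v}\,C^*\ \le\ \tau C^*+\Lambda-b,$$
where the last step uses $\Lambda/\bar v\ge\tau$. Now apply (6) with $x=\lambda_j^*-\lambda_j$:
$$V(\kappa^*)-V(\kappa)=\sum_jr_jz_j\big(1-e^{-(\lambda_j^*-\lambda_j)}\big)\le\tau C^*+\Lambda-b+\sum_jr_jz_j\big[\chi(\rho_j)-\rho_j\lambda_j\big].$$
The payment rule gives
$$\tau P(\kappa)=\mathbb E\min\{b,Z\}=b+\mathbb EZ-\mathbb E\max\{b,Z\}.$$
Add $\tau P(\kappa)-\tau C^*$ to the previous inequality and substitute $\mathbb EZ$ from (4). ∎

Let $H_j$ be the total points of the occupied sites $i\perp j$ that are detected by exactly one agent of the second crowd and at least one of the first. Then $X_j\le Z+H_j$, and
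$$\Delta_j:=\mathbb EH_j=\sum_{i\perp j}r_i(\lambda_i-\lambda_{ij})e^{-(\lambda_i-\lambda_{ij})}\big(1-e^{-\lambda_{ij}}\big).$$

**Lemma A.2.** $\displaystyle\sum_jr_jz_j(1+\lambda_j)\Delta_j\le2D\,\mathbb EZ$.

**Proof.** Fix $i\perp j$, and write $d=\lambda_{ij}$ and $x=\lambda_i-d\ge0$. The function $(1+t)e^{-t}$ decreases on $[0,\infty)$. Evaluating it at $\min\{\lambda_i,\lambda_j\}$ gives
$$(1+\lambda_j)z_j\le(1+x+d)(z_i+z_j).$$
The inequality $\tanh(d/2)\le d/2$ is equivalent to $1-e^{-d}\le2d/(2+d)$. Therefore
$$(1+x+d)(1-e^{-d})\le d\,\frac{2(1+x)+2d}{2+d}\le d\max\{1+x,\,2\}.$$
Both $2x$ and $x+x^2$ are at most $1+x+x^2/2+x^3/6\le e^x$. Hence $xe^{-x}\max\{1+x,2\}\le1$. Combining these bounds,
$$(1+\lambda_j)z_j\cdot xe^{-x}(1-e^{-d})\le\lambda_{ij}(z_i+z_j).$$

Multiply by $r_ir_j$ and sum over ordered pairs $i\perp j$. By the symmetry of $\lambda_{ij}$, followed by (5) and (4),
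$$\sum_jr_jz_j(1+\lambda_j)\Delta_j\le2\sum_jr_jz_j\sum_{i\perp j}r_i\lambda_{ij}\le2D\sum_jr_jz_j\lambda_j=2D\,\mathbb EZ.\qquad∎$$

### Proofs of the main results

**Proof of Theorems 1 and 3.** Put
$$\Lambda=\mathbb E\max\{b,Z\}+h+D,\qquad \rho_j=\frac{\Lambda}{\Lambda+\Delta_j}.$$
We have
$$\max\{b,\ p_j+Y_{aj}+X_j\}\le\max\{b,Z\}+h+Y_{aj}+H_j .$$
Jensen's inequality gives $\theta_{aj}\ge1/(\Lambda+\Delta_j)$, so Lemma A.1 applies. Since $\chi(\rho_j)\le1-\rho_j\le\Delta_j/\Lambda$ and $\mathbb EZ\le\Lambda$, Lemma A.2 yields
$$W^*-W(\kappa)\le h+D+\frac1\Lambda\sum_jr_jz_j(1+\lambda_j)\Delta_j\le h+3D .$$
Equation (2) implies $K\le R/h$. Theorem 1 is the case $K=0$, where $h=\bar w$. ∎

**Proof of Theorem 2.** Write the cost as $\varepsilon\gamma R$ with $\gamma>0$, and put $\lambda=\varepsilon\kappa$. Intensity $\lambda$ has value $R(1-e^{-\lambda})$ and costs $\gamma R\lambda$. Let $\pi(\lambda)R$ be the expected payout, which does not depend on $\gamma$. By the proof of Lemma 1, an intensity $\lambda>0$ is an equilibrium exactly when $\pi(\lambda)=\gamma\lambda$. In both parts, $\pi$ is non-decreasing. Let $\beta\le\bar v/R$ be its limit as $\lambda\to\infty$.

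Suppose first that $\tau=1$ and $\beta>0$. Let $\lambda\to\infty$ and choose $\gamma=\pi(\lambda)/\lambda$. Then $\gamma\to0$, so $W^*\to R$, while the equilibrium payoff tends to $(1-\beta)R$. The regret tends to $\beta R$. This proves (i) when $\tau\beta>0.3$ and (ii) when $\beta>0.1$.

(i) Suppose that $\tau\beta\le0.3$. With fixed prizes, $\beta R$ is the expected sum of the prizes on existing bugs, so $\Psi\le\varepsilon\beta R$. For $\gamma>\beta$, nobody searches. The planner can afford the intensity $\min\{1,\bar v/(\gamma R)\}$, which tends to 1 as $\gamma\downarrow\beta$. The resulting payoff tends to $(1-e^{-1}-\tau\beta)R>0.3R$.

(ii) Suppose that $\beta\le0.1$. If $\pi(1)=0$, a lone participant is paid nothing. Then $\kappa=0$ is an equilibrium at every cost, and the regret approaches $R$ as $\gamma\to0$.

Otherwise, choose $\gamma=\pi(1)\le0.1$, so that $\lambda=1$ is an equilibrium. The planner can afford the intensity $\ln(1/\gamma)$, because $\gamma\ln(1/\gamma)\le1/e$. The regret is at least
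$$\big(e^{-1}-\gamma\ln(1/\gamma)\big)R\ \ge\ \big(e^{-1}-0.1\ln10\big)R\ >\ 0.1R.\qquad∎$$

**Proof of Theorem 4.** *Lower bounds.* For small $\varepsilon>0$, take one method with $q^l=\varepsilon u^l$ and cost $(1+\varepsilon)\varepsilon\bar v$. Its yield is at most $D$ once $\varepsilon$ is small enough.

The number $u^l$ is maximal on the types with $p^l=h$, and these include all types with $k^l>0$. Under any program with at most $K$ replicas, a searcher therefore finds something with probability at most
$$\varepsilon\Big(\sum_l\mu^lu^l+K\max_lu^l\Big)=\varepsilon\sum_lm^lu^l=\varepsilon .$$
Thus $\Psi\le\varepsilon\bar v$, which is below the cost, and nobody searches. The planner can afford the intensities $u^l/(1+\varepsilon)$, whose value tends to $G_K$ as $\varepsilon\to0$.

Next, take one method with $q^l=D/R$ and cost $(1+\varepsilon)\bar v$. Again nobody searches. The planner, whose budget binds only in expectation, obtains a value tending to $R(1-e^{-D/R})\ge(1-e^{-1})D$. Neither technology depends on the program.

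*Upper bounds.* Theorem 3 gives $h+3D$, so it remains to prove $G_K+C_KD$. Since $\mu^lw^le^{-u^l}u^l=\eta\,m^lu^l$ for every $l$, equation (3) implies
$$G_K=\eta+\sum_jr_j\,\chi(e^{-u_j}). \tag{7}$$
Here $b=0$. Put $\hat p_j=\max\{p_j,\eta\}=\eta e^{u_j}$, and define
$$\Lambda=\Big(\mathbb E\frac1{\eta+Z}\Big)^{-1},\qquad \sigma_j=\min\Big\{1,\ \mathbb E\frac{\Lambda}{\hat p_j+Z_{-j}}\Big\},$$
$$\delta_j=\frac{\Lambda D(1+\lambda_j)}{\eta^2},\qquad \rho_j=(\sigma_j-\delta_j)^+ .$$
Jensen's inequality and (4) give $\Lambda\le\eta+R$.

*Step 1: Lemma A.1 applies.* The sums $X_j$ and $Z_{-j}$ differ only at sites detected by the first crowd. Each member of that crowd, whatever the method used, detects occupied sites $i\perp j$ worth at most $D$ points in expectation. Therefore
$$\mathbb E\big[\,|X_j-Z_{-j}|\ \big|\ N_j\big]\le DN_j. \tag{8}$$
For $t\ge\eta$, the map $x\mapsto1/(t+x)$ is $\eta^{-2}$-Lipschitz on $[0,\infty)$. Hence
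$$\Lambda\theta_{aj}\ \ge\ \mathbb E\frac{\Lambda}{\hat p_j+Y_{aj}+X_j}\ \ge\ \mathbb E\frac{\Lambda}{\hat p_j+Z_{-j}}-\delta_j .$$
It follows that $\rho_j\le\Lambda\theta_{aj}$. Lemma A.1 and (4) give
$$W^*-W(\kappa)\le\Lambda-\sum_jr_jz_j\lambda_j\rho_j+\sum_jr_jz_j\chi(\rho_j). \tag{9}$$

*Step 2: the first two terms of (9).* Site $j$ contributes to $Z$ exactly when it is occupied and $N_j=1$, and then $Z=p_j+Z_{-j}$. Omitting sites with $\lambda_j=0$, we obtain
$$\Lambda-\eta=\mathbb E\frac{\Lambda Z}{\eta+Z}=\sum_jr_jz_j\lambda_j\,\mathbb E\Big[\frac{\Lambda}{\eta+p_j+Z_{-j}}\ \Big|\ N_j=1\Big].$$
In the conditional expectation, replace $Z_{-j}$ by $X_j$. By (8), the error is at most $\Lambda D/\eta^2$. Since $X_j$ is independent of $N_j$, the conditioning can then be dropped. Changing back to $Z_{-j}$ adds an error of at most $\Lambda D\lambda_j/\eta^2$.

The quantity $\eta+p_j+Z_{-j}$ is at least $\eta+Z$ and at least $\hat p_j+Z_{-j}$. The conditional expectation is therefore at most
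$$\mathbb E\frac{\Lambda}{\eta+p_j+Z_{-j}}+\delta_j\ \le\ \sigma_j+\delta_j\ \le\ \rho_j+2\delta_j .$$
Consequently,
$$\Lambda-\sum_jr_jz_j\lambda_j\rho_j\le\eta+2\sum_jr_jz_j\lambda_j\delta_j. \tag{10}$$

*Step 3: the last term of (9).* Since $\hat p_j+Z_{-j}\le e^{u_j}(\eta+Z)$, we have $\sigma_j\ge e^{-u_j}$. Convexity and $0\le\chi\le1$ give
$$\chi\big((s-\delta)^+\big)\le\chi(s)+\delta/s\quad\text{for }s\in(0,1],\ \delta\ge0 .$$
As $\chi$ is decreasing and $e^{u_j}\le h/\eta$, it follows that
$$\chi(\rho_j)\le\chi(e^{-u_j})+\frac h\eta\,\delta_j. \tag{11}$$

Insert (10) and (11) into (9), and use (7), $z_j\le1$ and $h\ge\eta$:
$$W^*-W(\kappa)\le G_K+\frac{2h\Lambda D}{\eta^3}\sum_jr_jz_j(1+\lambda_j)^2\le G_K+C_KD .$$
The last step holds because $(1+t)^2e^{-t}\le4/e<3/2$ for $t\ge0$ and $\sum_jr_j=R$. ∎

**Proof of Corollary 2.** By (3), $G_K\le\sum_lm^lp^lu^l\le h$.

For the lower bound, let $M\ge K$ be the sum of $m^l$ over the types with $p^l=h$. Put $x^l=1/M$ on these types and $x^l=0$ elsewhere, so that $\sum_lm^lx^l=1$. Using (6), the inequality $\mu^lw^le^{-u^l}\le\eta m^l$, and (7),
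$$hM\big(1-e^{-1/M}\big)=\sum_l\mu^lw^l\big(1-e^{-x^l}\big)\le\eta+\sum_l\mu^lw^l\chi(e^{-u^l})=G_K .$$
The left side is at least $h(1-\frac1{2M})\ge h(1-\frac1{2K})$.

If all values are equal, then all $u^l$ are equal, and (3) gives $u^l=1/(K+\bar\mu)$. ∎

**Proof of Theorem 5.** Participation is voluntary and the total payout is at most $\bar v$. Hence $c\cdot\kappa^n\le\bar v$, and the sequence is bounded.

Take a subsequence with $\kappa^n\to\kappa$. The multinomial numbers of agents using each method, among either $n$ or $n-1$ agents, converge in total variation to independent Poisson variables with means $\kappa_a$. Payments and values are bounded. Therefore the expected payment $\Psi_a^n$ for method $a$ tends to $\Psi_a(\kappa)$, and the designer's payoff tends to $W(\kappa)$.

If $\Psi_a(\kappa)>c_a$, then for all large $n$ a fixed positive fraction of cost types would strictly prefer method $a$ to staying out. This contradicts boundedness. If $\kappa_a>0$, method $a$ is used for all large $n$, which requires $\Psi_a^n\ge c_a$. Thus $\kappa$ satisfies (1). ∎
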